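# Sharp Limits in Sampling, Transmission and Information Freshness: Explicit and Finite-Memory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Ulukus recently studied the average age of information over an i.i.d. erasure channel with instantaneous feedback, success probability $q$, and separate average sampling and transmission budgets $f_s$ and $f_r$. They gave a memoryless $4$-approximation and, for $qf_r<f_s<f_r$, an explicit $2$-approximation whose counters grow without bound as the budgets shrink. We determine how far these guarantees can be improved. Our main result concerns randomized, time-invariant controllers that have $m$ memory states and know whether a packet is stored. For every $m$ and every $q$, the best approximation ratio that such controllers can guarantee over all budgets is exactly $1+\frac1m$. For the converse, we show that every feasible controller has average age at least $\frac{m+1}{2mf_s}$, even if it uses its packet buffer as additional memory. For achievability, we construct a controller in which one randomly thinned counter times both packet replacement and waiting. We also settle the two earlier policies. The memoryless policy has worst-case ratio exactly $4-2q$, and retuning its probabilities gives ratio $2$. The worst-case ratio of the explicit $2$-approximation, over all parameters for which it is defined, is exactly $\frac43$.

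## I. Introduction

A sensor that keeps a remote monitor up to date spends one resource on taking measurements and another on sending them. When the two are budgeted separately, a failed transmission forces a choice. The sensor can resend the old measurement, pay for a new one, or wait. The quality of these choices is commonly measured by the time-average age of information at the monitor.

The problems with one budget are well understood. Under a sampling budget, mixtures of equidistant-sampling policies are optimal [2]. Under a transmission budget, threshold policies are optimal [3]. Gong, Zhu, Chen and Ma [4] priced both operations. They proved that a policy with a waiting threshold and a packet-replacement threshold is optimal, and computed its average age.

The work closest to ours is that of Banerjee and Ulukus [1], who imposed the two budgets separately. They showed that a mixture of at most three two-threshold policies, called $(W,R)$ policies, is optimal, and they approximated it by a finite linear program. They also analyzed two explicit policies. The first is a stationary randomized policy $\pi_{\rm SR}^*$, with a $4$-approximation guarantee. The second is a mixture $\pi_4$ of four $(W,R)$ policies, with a $2$-approximation guarantee. Neither guarantee was shown to be tight. Their companion paper [5] gives a $4$-approximation under delayed feedback.

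These two policies lie at opposite extremes. The first remembers nothing, while the second must count up to thresholds that diverge as the budgets shrink. We ask what guarantee is possible with a given amount of memory, and what the two policies actually achieve.

Several earlier ideas bear on these questions. Stationary randomized policies achieve a factor of $2$ in multi-user scheduling without a sampling budget [6]. Hard memory limits for general partially observed control problems are studied in [7]. Counting with a small register through random increments goes back to Morris [8]. Aldous and Shepp [9] proved, by a martingale argument, that the Erlang distribution is the least variable absorption time of a Markov chain with a given number of states. Telek [10] treated discrete time.

These timer results do not settle our problem, for two reasons. First, a controller with $m$ memory states and a packet buffer has $2m$ states in all, so the classical bound gives only a loss of $1+\frac1{2m}$. Second, two budgets call for two timers, and these must share one register without violating either budget.

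We show that the best guarantee with $m$ memory states is exactly $1+\frac1m$, for every $q$. For the lower bound, we extend the Aldous–Shepp argument to absorption times that carry a mark. This lets us show that the staleness caused by holding a packet cancels whatever is gained by using the buffer as a timer. For the upper bound, we make the waiting clock a thinning of the replacement clock, so that one count can be converted into the other when a packet is acknowledged. The analysis needs the exact optimal age, which we derive in closed form. Finally, we show that the worst-case ratios of $\pi_{\rm SR}^*$ and $\pi_4$ over all parameters are $4$ and $\frac43$. Thus, one memory state already gives the guarantee proved for $\pi_4$ in [1], and two bits of memory beat its true worst-case ratio.

## II. System Model and Problem Formulation

We use the model of [1]. Fix $q,f_s,f_r\in(0,1]$, and write $\beta=1-q$. At the beginning of slot $t$, the sensor may take a sample, $a_s(t)=1$, which replaces any stored packet. If it then has a packet, it may transmit it, $a_r(t)=1$. The transmission succeeds if $Z(t)=1$, where the $Z(t)$ are i.i.d. Bernoulli$(q)$. The sensor learns the outcome at the end of the slot, and a delivered packet leaves the buffer.

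The age of the monitor, $v_1(t)$, is $t$ minus the sampling slot of the newest packet delivered before slot $t$. Initially, $v_1(1)=1$ and the buffer is empty. For a causal policy $\pi$, let $\Delta(\pi)$, $\nu_s(\pi)$ and $\nu_r(\pi)$ be the limsups of the expected time averages of $v_1(t)$, $a_s(t)$ and $a_r(t)$. The policy is *feasible* if $\nu_s(\pi)\le f_s$ and $\nu_r(\pi)\le f_r$. The infimum of $\Delta(\pi)$ over feasible policies is $\Delta^*$.

An *$m$-state controller* has a memory $M(t)$ with $m$ possible values. It also observes a flag $F(t)$, which indicates whether a packet is stored at the beginning of slot $t$. It operates as follows.

- Its action is drawn from a distribution that depends only on $(M(t),F(t))$.
- Its next memory value is drawn from a distribution that depends only on $(M(t),F(t))$, the action and the feedback.

These distributions may depend on $(q,f_s,f_r)$, but not on $t$. Thus, $m$ counts writable states, and the fixed probabilities are not charged. Sampling without transmitting is allowed. We denote by $\Delta_m^*$ the infimum of the average age over feasible $m$-state controllers.

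We will use the following lower bounds, which are [1, Theorem 8] together with the Jensen step that follows it:
$$
\Delta^*\ge\Delta_s:=\frac1q+\frac1{2f_s}-\frac12,\qquad 
\Delta^*\ge\Delta_r:=\frac12+\frac1{2qf_r}+\frac{\beta f_r}{2q}. \tag{1}
$$

## III. Policy Design

We begin with a lower bound that no $m$-state controller can beat.

**Theorem 1.** *For all $q$, $f_s$, $f_r$ and $m\ge1$,*
$$
\Delta_m^*\ge\max\left\{\Big(1+\frac1m\Big)\frac1{2f_s},\ \Big(1+\frac1{2m}\Big)\frac1{2qf_r}\right\}. \tag{2}
$$
*The bound also holds if an $m$-state controller is drawn at random at time $1$ and only the resulting mixture is required to be feasible.*

The proof is given in Appendix A.

To turn (2) into a sharp ratio, we need the value of $\Delta^*$. We call a policy a *renewal policy* if it transmits whenever it has a packet and starts afresh, independently of the past, at each sample. Let $C$ be the time between consecutive samples, which we call the cycle length.

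**Lemma 1.** *Suppose that a renewal policy has $\mathbb E[C^2]<\infty$, that the time of its first sample has a finite second moment, and that each packet is delivered with probability $p_0$. Then*
$$
\nu_s=\frac1{\mathbb E[C]},\qquad \nu_r=\frac{p_0}{q\,\mathbb E[C]},\qquad 
\Delta=\frac\beta q+\frac{\mathbb E[C(C+1)]}{2\,\mathbb E[C]}. \tag{3}
$$

For fixed thresholds, (3) agrees with the formulas of [4]. Now define
$$
\sigma=\frac1{\min\{f_s,f_r\}},\qquad p=qf_r\sigma\ge q .
$$
By (3), a renewal policy with $\mathbb E[C]=\sigma$ and $p_0\le p$ is feasible.

For real $x\ge1$, let $\langle x\rangle$ denote a random variable on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Let $\Phi(x)=1-\mathbb E[\beta^{\langle x\rangle}]$. This function is continuous and concave, satisfies $\Phi(1)=q$, and is strictly increasing if $q<1$. Let $G$ be the position of the first slot with $Z(t)=1$, where the sampling slot has position $1$. We define a renewal policy $\pi^\circ$ through its cycle length $C^\circ$.

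*Regime A: $\Phi(\sigma)\le p$.* Take $C^\circ=\langle\sigma\rangle$, independently of the channel. This regime contains the case $f_s\le qf_r$.

*Regime B: $\Phi(\sigma)>p$.* Here $q\le p<1$. Let $r\in[1,\sigma)$ solve $\Phi(r)=p$. For each packet, draw $R=\langle r\rangle$ and $W=\langle w\rangle$ independently, and take
$$
C^\circ=\begin{cases}R,&G>R,\\ \max\{G,W\},&G\le R.\end{cases} \tag{4}
$$
We choose $w>\lfloor r\rfloor$ so that $\mathbb E[C^\circ]=\sigma$. This is possible because $\mathbb E[C^\circ]$ is continuous and unbounded in $w$, and is at most $r$ when $w=\lfloor r\rfloor$.

**Lemma 2.** *For $k\ge0$, let $X_k=\min\{f_r,\,f_s(1-\beta^k)/q\}$ and $Y_k=X_k+q\sum_{j<k}X_j$, with $X_0=Y_0=0$. The policy $\pi^\circ$ is optimal among all feasible causal policies, and*
$$
\Delta^*=\frac\beta q+\sum_{k\ge0}(1-Y_k)^+. \tag{5}
$$
*Moreover, with $\eta=\min\{f_s,qf_r\}$,*
$$
\frac1{2\eta}\le\Delta^*\le\frac1{2\eta}+\frac1q. \tag{6}
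$$

Lemmas 1 and 2 are proved in Appendix B.

**Remark 1.** The number three in [1, Theorem 9] cannot be lowered. Suppose that $q<1$, $f_s\le\frac12$ and $f_s<f_r<(2-q)f_s$. Then $Y_1=f_s<1$ and $Y_2=f_r+qf_s<1$. Lowering either budget therefore strictly increases (5), so an optimal policy exhausts both budgets. The rate pairs of mixtures of two $(W,R)$ policies lie on countably many line segments. Hence, for almost every such $(f_s,f_r)$, three policies are necessary.

We next consider the stationary randomized class of [1], whose members are one-state controllers. In each slot, such a policy idles with probability $\omega_0$, retransmits the stored packet (if any) with probability $\omega_1$, and samples and transmits with probability $\omega_2$. The policy $\pi_{\rm SR}^*$ of [1] has $\omega_0=1-f_r$ and $\omega_2=\min\{f_s,f_r\}$. It was tuned using the sufficient condition $\omega_1+\omega_2\le f_r$. Using the exact transmission rate instead halves the guarantee.

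**Theorem 2.** *For every $q$,*
$$
\sup_{f_s,f_r}\frac{\Delta(\pi_{\rm SR}^*)}{\Delta^*}=4-2q .
$$
*In contrast, the smallest average age of a feasible stationary randomized policy is*
$$
\max\left\{\frac1{qf_r},\ \frac1{f_s}+\frac\beta q\right\}\le2\Delta^*. \tag{7}
$$
*It is attained by $\omega_0=0$, $\omega_2=\min\{f_s,\frac{qf_r}{1-\beta f_r}\}$ and $\omega_1=1-\omega_2$.*

The proof is given in Appendix C.

We now construct a controller for general $m$. The *thinned counter* has parameters $0<\alpha\le a\le1$ and stores a count $J\in\{0,\dots,m-1\}$, initially $0$. Each slot has three steps.

1. The count is incremented with probability $a$ if a packet is stored, and with probability $\alpha$ otherwise. If it reaches $m$, a sample is taken and the count is reset to $0$.
2. If a packet is available, it is transmitted.
3. If the transmission succeeds, $J$ is replaced by a $\mathrm{Binomial}(J,\alpha/a)$ random variable.

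The last step converts the reading of the fast replacement clock into a reading of the slow waiting clock. In Regime B, define
$$
\gamma=(1-p)^{1/m},\qquad \bar R=\frac{m\beta(1-\gamma)}{q\gamma},\qquad \bar W=\bar R+\frac{\sigma-\bar R}{p}. \tag{8}
$$
The controller $\chi_m$ is given by the first of the following cases that applies.

- **Case 1:** $C^\circ\le m$ almost surely. Run $\pi^\circ$, storing the time since the last sample.
- **Case 2:** Regime B and $r\le m$. Use the thinned counter with $a=1$ and $\alpha=m/w$, but replace an undelivered packet as soon as the count reaches $\langle r\rangle$, resetting the count.
- **Case 3:** Regime B and $\bar R<\sigma$. Use the thinned counter with $a=m/\bar R$ and $\alpha=m/\bar W$.
- **Case 4:** Otherwise, use the thinned counter with $a=\alpha=m/\sigma$.

A rounded threshold $\langle x\rangle$ needs no additional memory, since its coin can be tossed when the count reaches $\lfloor x\rfloor$.

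**Theorem 3.** *For all $q$, $f_s$, $f_r$ and $m\ge1$, the policy $\chi_m$ is a feasible $m$-state controller, and*
$$
\Delta(\chi_m)\le\Big(1+\frac1m\Big)\Delta^*. \tag{9}
$$

Together, Theorems 1 and 3 give our main result.

**Corollary 1.** *For every $q\in(0,1]$ and every $m\ge1$,*
$$
\sup_{f_s,f_r}\frac{\Delta_m^*}{\Delta^*}=1+\frac1m. \tag{10}
$$
*Furthermore, if $f_s\le\min\{qf_r,\frac1m\}$, then*
$$
\frac{m+1}{2mf_s}\le\Delta_m^*\le\frac{m+1}{2mf_s}+\frac{1-q}q. \tag{11}
$$

Theorem 3 and Corollary 1 are proved in Appendix D. By (10) and Theorem 3, exactly $\lceil1/\epsilon\rceil$ memory states are needed to guarantee a ratio of $1+\epsilon$ for all budgets.

Finally, we turn to $\pi_4$. A $(W,R)$ policy idles until the age of the monitor reaches $W$. It then samples and transmits until a success, replacing each packet after $R$ failures. For $qf_r<f_s<f_r$, we have $p=qf_r/f_s\in(q,1)$. Let $R_a$ be the integer with $1-\beta^{R_a}\le p<1-\beta^{R_a+1}$.

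For each $R\in\{R_a,R_a+1\}$, the construction of [1] mixes two policies $(W_R,R)$ and $(W_R+1,R)$ so that the transmission rate is $f_r$. The policy $\pi_4$ combines the two mixtures with weights $\theta$ and $1-\theta$, where
$$
\frac{\theta}{1-\beta^{R_a}}+\frac{1-\theta}{1-\beta^{R_a+1}}=\frac1p. \tag{12}
$$
This makes the sampling rate equal to $f_s$. All of these random choices are made once, at time $1$.

**Theorem 4.** *Whenever $qf_r<f_s<f_r$, we have $\Delta(\pi_4)\le\frac43\Delta^*$. No smaller constant holds for all such $(q,f_s,f_r)$.*

The proof is given in Appendix E.

## IV. Numerical Results

Table I evaluates our formulas at $q=0.2$. The first two rows use the values of $q$ and $f_s$ from the first experiment in [1]. The third row has small budgets with $f_s=qf_r$.

**Table I.** Average age of the monitor for $q=0.2$.

| $(f_s,f_r)$ | $\pi_{\rm SR}^*$ of [1] | Retuned, (7) | $\chi_1$ | $\chi_2$ | $\chi_4$ | $\Delta^*$ |
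|---|---|---|---|---|---|---|
| $(0.2,\,0.5)$ | 13 | 10 | 9.5 | 8.31 | 7.62 | 7.37 |
| $(0.2,\,0.95)$ | 9.21 | 9 | 9 | 7.75 | 7.13 | 7 |
| $(0.01,\,0.05)$ | 180 | 104 | 104 | 79 | 66.5 | 54.5 |

In the first two rows, two bits of memory bring the age within $4\%$ of the optimum. In the third row, most of the remaining gap is unavoidable. By Theorem 1, controllers with one, two and four states have average age at least $100$, $75$ and $62.5$, respectively.

## V. Conclusion

We showed that, under separate sampling and transmission budgets with instantaneous feedback, the best guarantee available to an $m$-state controller is exactly $1+\frac1m$. A single thinned counter attains it. We also found the exact worst-case ratios, $4$ and $\frac43$, of the two explicit policies of [1], and showed that retuning the first gives ratio $2$. The exact value of $\Delta_m^*$ at general parameters remains open, as does the effect of delayed feedback on the memory requirement.

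## Appendix A: Proof of Theorem 1

We first prove a variance inequality. With $g=0$, it is the known bound of [9], [10], and our proof follows the martingale method of [9].

**Lemma 3.** *Consider a time-homogeneous Markov chain on $n$ states, started from a fixed state. In each step, it either moves to a state or stops and emits a bounded real mark $g$, according to a law that depends only on the current state. Suppose that the number $H\ge1$ of steps, including the last one, is almost surely finite. Then*
$$
\operatorname{Var}(H+g)+\mathbb E[H]\ge\frac1n\left(\mathbb E[H]^2+\operatorname{Var}(g)\right). \tag{13}
$$

**Proof:** Since the chain is finite, $H$ has all moments. For each reachable state $s$, let $h(s)$ be the mean of $H+g$ when the chain starts from $s$. For $j<H$, let $h_j$ be the value of $h$ at the state occupied after $j$ steps. For $j\ge H$, let $h_j=g$.

Then $\min\{j,H\}+h_j$ is the Doob martingale of $H+g$. Its increments are orthogonal, and $h_0=\mathbb E[H]+\mathbb E[g]$. Hence,
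$$
\operatorname{Var}(H+g)=\mathbb E\sum_{j<H}(h_{j+1}-h_j+1)^2=\mathbb E\sum_{j<H}(h_{j+1}-h_j)^2-\mathbb E[H].
$$
Erase the loops of the trajectory. At most $n$ steps remain, including the last one, and their increments add up to $g-h_0$. By the Cauchy–Schwarz inequality, the last sum is at least $(g-h_0)^2/n$. Finally, $\mathbb E[(g-h_0)^2]=\mathbb E[H]^2+\operatorname{Var}(g)$. ∎

**Proof of Theorem 1:** Write $\kappa=1/m$. The pair $(M(t),F(t))$ is a finite Markov chain, so it almost surely enters a recurrent class. The sample-path sampling and transmission rates, $\hat\nu_s$ and $\hat\nu_r$, exist and depend only on that class. We show that, almost surely,
$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}v_1(t)\ge\max\left\{\frac{1+\kappa}{2\hat\nu_s},\ \frac{1+\kappa/2}{2q\hat\nu_r}\right\}. \tag{14}
$$
By bounded convergence, feasibility gives $\mathbb E[\hat\nu_s]\le f_s$ and $\mathbb E[\hat\nu_r]\le f_r$. The theorem, including the statement about mixtures, then follows from (14) by Fatou's lemma and Jensen's inequality.

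If the class has no deliveries, the left side of (14) is infinite. We may therefore fix a class in which deliveries, and hence samples, have positive rate.

*Sampling bound.* Let $S_1<S_2<\cdots$ be the sampling slots. In this proof, cycle $i$ consists of the slots $S_i+1,\dots,S_{i+1}$, and its length is $C_i$. An empty buffer is refilled only by sampling. Thus, the first $B_i\ge0$ slots of the cycle begin with a stored packet, and the remaining $H_i=C_i-B_i$ slots begin without one.

In the $j$th slot of cycle $i$, the age is at least $j$. If $j\le B_i$, the packet sampled at $S_i$ has not been delivered, so the age is at least $j+C_{i-1}$.

We take expectations under the stationary law of the cycles in the class. Let $(C,B,H)$ describe one cycle, and let $B'$ belong to the next one. Put $\mu=\mathbb E[C]=1/\hat\nu_s$. By the ergodic theorem for finite Markov chains, the left side of (14) is at least
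$$
\frac{\mathbb E[C(C+1)+2CB']}{2\mu}. \tag{15}
$$

Define
$$
c=(1+\kappa)\mu,\qquad g=\min\{B',c\},\qquad \lambda=\frac{\kappa}{1+\kappa}\le\frac12 .
$$
Let $\mathcal F$ be the history through the first $B$ slots of the cycle, including the resulting state. Both $B$ and the event $\{H=0\}$ are determined by $\mathcal F$. Let $\bar H$ and $\bar g$ be the conditional means of $H$ and $g$ given $\mathcal F$.

If $H\ge1$, the controller moves among its $m$ empty-buffer states until it samples. Lemma 3, with mark $g$, gives
$$
\operatorname{Var}(H+g\mid\mathcal F)+\bar H\ge\kappa\bar H^2+\kappa\operatorname{Var}(g\mid\mathcal F).
$$
If $H=0$, the same inequality holds because $\kappa\le1$. We also have $C\ge H$, $\kappa\ge\lambda$, and $(x-y)^2+\kappa x^2\ge\lambda y^2$ for all real $x,y$. Therefore,
$$
\begin{aligned}
\mathbb E[(C+g-c)^2+C\mid\mathcal F]
&\ge(B+\bar H+\bar g-c)^2+\kappa\bar H^2+\kappa\operatorname{Var}(g\mid\mathcal F)\\
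&\ge\lambda\,\mathbb E[(c-B-g)^2\mid\mathcal F].
\end{aligned} \tag{16}
$$

Let $\psi(x)=2cx-x^2$ and $\Psi=\mathbb E[\psi(g)]\ge0$. The function $\psi$ is largest at $c$, and $B$ has the same law as $B'$. Hence, $\mathbb E[\psi(B)]\le\Psi$. Since $Bg\ge0$,
$$
\mathbb E[(c-B-g)^2]\ge c^2-\mathbb E[\psi(B)]-\Psi\ge c^2-2\Psi .
$$
The expectation of the left side of (16) is $\mathbb E[C(C+1)+2Cg]-2c\mu+c^2-\Psi$. It follows that
$$
\mathbb E[C(C+1)+2Cg]\ge2c\mu-(1-\lambda)c^2+(1-2\lambda)\Psi\ge(1+\kappa)\mu^2 .
$$
As $B'\ge g$, the quantity in (15) is at least $(1+\kappa)\mu/2$. This is the first bound in (14).

*Transmission bound.* Let $L$ be the stationary time between consecutive deliveries, so that $\mathbb E[L]=1/(q\hat\nu_r)$. The ages in such an interval add up to at least $L(L+1)/2$. Apply Lemma 3 with $n=2m$ and $g=0$, conditionally on the state at the start of the interval. Jensen's inequality then gives
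$$
\mathbb E[L(L+1)]\ge(1+\kappa/2)\,\mathbb E[L]^2 .
$$
Dividing by $2\mathbb E[L]$ gives the second bound in (14). ∎

## Appendix B: Proofs of Lemma 1 and Lemma 2

### A. Proof of Lemma 1

**Proof:** By the renewal-reward theorem, samples occur at rate $1/\mathbb E[C]$ and deliveries at rate $p_0/\mathbb E[C]$. The expected number of deliveries is $q$ times the expected number of transmissions. This gives both rates.

Let $v_s(t)$ be the age of the last sample taken before slot $t$, with $v_s(1)=1$. If $Z(t)=0$, then $v_1(t+1)=v_1(t)+1$. If $Z(t)=1$, then $v_1(t+1)=v_s(t+1)$, because the newest sample is either delivered in slot $t$ or was delivered earlier. Both $v_1(t)$ and $v_s(t+1)$ are independent of $Z(t)$. Thus,
$$
\mathbb E[v_1(t+1)]=\beta\,\big(\mathbb E[v_1(t)]+1\big)+q\,\mathbb E[v_s(t+1)] .
$$
By the renewal-reward theorem, the time average of $\mathbb E[v_s(t)]$ converges to $\mathbb E[C(C+1)]/(2\mathbb E[C])$. Since $\beta<1$, unrolling the recursion and averaging gives (3). ∎

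### B. Proof of Lemma 2

**Proof:** *Converse.* Let $\pi$ be feasible with $\Delta(\pi)<\infty$. For $k\ge1$, let $E_k(t)$ be the event that $v_1(t)\ge k$ and that a packet sampled in one of the slots $t-k+1,\dots,t$ is transmitted in slot $t$. Then
$$
\mathbb P(v_1(t+1)>k)=\mathbb P(v_1(t)>k-1)-q\,\mathbb P(E_k(t)).
$$
By a diagonal argument, choose horizons along which the time averages of $\mathbb P(v_1(t)>k)$ and $\mathbb P(E_k(t))$ converge for every $k$. Call the limits $u_k$ and $x_k$. They satisfy
$$
u_0=1,\qquad u_k=u_{k-1}-qx_k,\qquad x_k\le u_{k-1},\qquad x_k\le f_r .
$$
A packet is transmitted at most $k$ times in its first $k$ slots, and its $j$th transmission requires $j-1$ failures. Hence, $x_k\le f_s\sum_{j=1}^k\beta^{j-1}$, and so $x_k\le X_k$. Consequently,
$$
u_{k-1}-x_k=1-q\sum_{j=1}^{k-1}x_j-x_k\ge(1-Y_k)^+ .
$$
This gives
$$
u_k=\beta u_{k-1}+q(u_{k-1}-x_k)\ge\beta u_{k-1}+q(1-Y_k)^+ .
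$$
By Fatou's lemma, $U=\sum_{k\ge0}u_k\le\Delta(\pi)$. Summing over $k\ge1$ gives $U-1\ge\beta U+q\sum_{k\ge1}(1-Y_k)^+$. Thus, $\Delta(\pi)$ is at least the right side of (5).

*Achievability.* The policy $\pi^\circ$ is feasible by construction. By (3),
$$
\Delta(\pi^\circ)=\frac\beta q+\frac1\sigma\sum_{k\ge0}\mathbb E[(C^\circ-k)^+].
$$
It therefore suffices to show that $\mathbb E[(C^\circ-k)^+]\le\sigma(1-Y_k)^+$ for every $k$. Note that $\sigma X_k=\min\{p,1-\beta^k\}/q$.

In Regime A, the bound $\sigma X_j\le(1-\beta^j)/q$ gives $\sigma Y_k\le k$. Hence,
$$
\mathbb E[(C^\circ-k)^+]=(\sigma-k)^+\le\sigma(1-Y_k)^+ .
$$

In Regime B, the expected number of transmissions of a packet in its first $j$ slots is $\mathbb E[\min\{G,R,j\}]=\sigma X_j$. The probability that it is delivered in those slots is $q\sigma X_j$. For $i\le\lfloor w\rfloor$, we have $C^\circ\ge i$ exactly when the packet is transmitted in its $i$th slot or was delivered earlier. Summing over $i\le k$ gives $\mathbb E[\min\{C^\circ,k\}]=\sigma Y_k$ for $k\le\lfloor w\rfloor$, which proves the claim for these $k$. For larger $k$, the claim holds because $C^\circ\le\lfloor w\rfloor+1$.

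*Proof of (6).* The lower bound follows from (1). For the upper bound, the renewal policy with $C=\langle1/\eta\rangle$ is feasible by (3). Its average age is
$$
\frac\beta q+\sum_{k\ge0}(1-k\eta)^+\le\frac\beta q+1+\frac1{2\eta}=\frac1q+\frac1{2\eta}.\qquad∎
$$

## Appendix C: Proof of Theorem 2

**Proof:** A policy with $\omega_2=0$ has infinite average age. For $\omega_2>0$, [1, Lemma 1] states that $\nu_s=\omega_2$ and
$$
\Delta=\frac1{\omega_2}+\frac{\beta}{q(\omega_1+\omega_2)}. \tag{17}
$$
In particular,
$$
\Delta(\pi_{\rm SR}^*)=\frac1{\min\{f_s,f_r\}}+\frac\beta{qf_r}\le\frac{2-q}\eta,
$$
with equality when $f_s=qf_r$. By (6), the ratio $\Delta(\pi_{\rm SR}^*)/\Delta^*$ is at most $4-2q$, and it tends to $4-2q$ as $f_s=qf_r\to0$.

For general parameters, the stationary probability $\phi$ that a packet is stored solves $\phi=\beta\omega_2+\phi(\omega_0+\beta\omega_1)$. Thus, $\phi=\beta\omega_2/(\omega_2+q\omega_1)$, and
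$$
\nu_r=\omega_2+\omega_1\phi=\frac{\omega_2(\omega_1+\omega_2)}{\omega_2+q\omega_1}=\frac1{q\Delta},
$$
where the last step uses (17). The policy is therefore feasible exactly when $\omega_2\le f_s$ and $\Delta\ge1/(qf_r)$.

By (17), the first condition forces $\Delta\ge1/f_s+\beta/q$. So the left side of (7) is a lower bound, and substitution shows that the stated parameters attain it. Finally, $1/(qf_r)\le2\Delta_r$ and $1/f_s+\beta/q\le2\Delta_s$, so (1) gives the inequality in (7). ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

### A. Proof of Theorem 3

**Proof:** Write $\kappa=1/m$ and $\varphi(x)=x(x+1)$.

We first describe the thinned counter in another way. In each slot after a sampling slot, let a *tick* occur independently with probability $a$. Let each tick be *marked* independently with probability $\alpha/a$. Let $\tilde R$ be the time of the $m$th tick, and let $\tilde W\ge\tilde R$ be the time of the $m$th marked tick.

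Before delivery, the controller counts ticks. The marks have had no effect up to then, so they may be drawn at the moment of delivery, which is what step 3 does. Afterwards, the controller counts marked ticks. It is therefore a renewal policy with
$$
C=\begin{cases}\tilde R,&G>\tilde R,\\ \tilde W,&G\le\tilde R,\end{cases}
$$
where $G$ is independent of $(\tilde R,\tilde W)$. Both times are sums of $m$ i.i.d. geometric random variables, with means $m/a$ and $m/\alpha$. Hence,
$$
\mathbb E[\varphi(\tilde R)]=(1+\kappa)\Big(\frac ma\Big)^2,\quad 
\mathbb E[\varphi(\tilde W)]=(1+\kappa)\Big(\frac m\alpha\Big)^2,\quad 
\mathbb E[\beta^{\tilde R}]=\Big(\frac{a\beta}{q+a\beta}\Big)^m. \tag{18}
$$
By Lemmas 1 and 2, the benchmark is
$$
\Delta^*=\frac\beta q+\frac{\mathbb E[\varphi(C^\circ)]}{2\sigma}=\frac{2-q}{2q}+\frac{\mathbb E[(C^\circ)^2]}{2\sigma}. \tag{19}
$$

**Case 1.** The probability that $\pi^\circ$ samples in a slot depends only on the flag and on the time since the last sample. That time lies in $\{1,\dots,m\}$. So $\pi^\circ$ is an $m$-state controller, and it is optimal.

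Outside Case 1, we have $\sigma>m$ in Regime A. In Regime B, we have $w>m$, because $w>\lfloor r\rfloor$ implies $C^\circ\le\lceil w\rceil$.

**Case 2.** Here $R\le m\le W$, so $C^\circ=W$ whenever $G\le R$. Under $\chi_m$, the cycle length is $R$ if $G>R$ and $\tilde W$ otherwise, where $\tilde W$ has mean $w$ and is independent of $(G,R)$. The two policies thus have the same mean cycle length and delivery probability, so $\chi_m$ is feasible. Moreover,
$$
\mathbb E[\varphi(\tilde W)]=(1+\kappa)w^2\le(1+\kappa)\,\mathbb E[\varphi(W)] .
$$
Hence, $\mathbb E[\varphi(C)]\le(1+\kappa)\mathbb E[\varphi(C^\circ)]$, and (9) follows from (3) and (19).

**Case 3.** Put $b=1-p$. Since $r>m$, we have $b<\beta^m$. Thus, $\gamma<\beta$, and (8) gives $m<\bar R<\bar W$. So $0<\alpha<a<1$.

By (8), $q+a\beta=q/(1-\gamma)$, and then (18) gives $\mathbb P(G>\tilde R)=\gamma^m=b$. Conditioning on $G>\tilde R$ reweights the law of $\tilde R$ by $\beta^{\tilde R}$. This changes the parameter of each geometric summand to $q+a\beta$. Hence,
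$$
\tilde r:=\mathbb E[\tilde R\mid G>\tilde R]=\frac{m(1-\gamma)}q .
$$

The difference $D=\tilde W-\tilde R$ depends only on the marks of the first $m$ ticks and on the process after time $\tilde R$. It is therefore independent of $(\tilde R,G)$. Let $y=\sigma-\bar R>0$, so that $\mathbb E[D]=y/p$, and let $I=\mathbf 1\{G\le\tilde R\}$. Then $C=\tilde R+DI$ has mean $\sigma$, and the delivery probability is $p$. So $\chi_m$ is feasible.

Next, we have
$$
\varphi(C)=\varphi(\tilde R)+I\,\big(2\tilde RD+\varphi(D)\big),\qquad 
\varphi(\tilde W)=\varphi(\tilde R)+2\tilde RD+\varphi(D).
$$
Take expectations, eliminate $\mathbb E[\varphi(D)]$, and use $\mathbb E[I\tilde R]=\bar R-b\tilde r$. This gives
$$
\begin{aligned}
\mathbb E[\varphi(C)]&=b\,\mathbb E[\varphi(\tilde R)]+p\,\mathbb E[\varphi(\tilde W)]+\frac{2b}p\,y(\bar R-\tilde r)\\
&=(1+\kappa)\Big(\sigma^2+\frac bp\,y^2\Big)+\frac{2b}p\,y(\bar R-\tilde r).
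\end{aligned} \tag{20}
$$

We now bound the benchmark from below. Let $x=\ln(1/b)$ and $\tau=x/\ln(1/\beta)$, so that $\beta^\tau=b$ and $\tau\le x/q$. By Jensen's inequality, $b=\mathbb E[\beta^{\tilde R}]\ge\beta^{\bar R}$. Hence, $\tau\le\bar R<\sigma$.

Under $\pi^\circ$, the event $G>R$ also has probability $\mathbb E[\beta^R]=b$. Concavity of $u\ln(1/u)$, applied to $u=\beta^R$, gives
$$
\mathbb E[C^\circ\mid G>R]=\frac{\mathbb E[R\beta^R]}{b}\le\tau .
$$
The variance of $C^\circ$ is at least the variance of its conditional mean given whether $G>R$. Therefore,
$$
\mathbb E[(C^\circ)^2]\ge\sigma^2+\frac bp(\sigma-\tau)^2\ge\sigma^2+\frac bp\,y^2+\frac{2b}p\,y(\bar R-\tau). \tag{21}
$$

It remains to compare $\tau$ with $\tilde r$. Since $\gamma=e^{-x/m}$,
$$
\tau-\tilde r\le\frac{x-m(1-e^{-x/m})}q\le\frac{\kappa x^2}{2q}.
$$
Also, $b/p=1/(e^x-1)$, and $e^x-1\ge x+\frac{x^2}2+\frac{x^3}6\ge x^2$. Combining these facts with (20), (21), $\bar R\ge\tau$ and $y\le\sigma$, we obtain
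$$
\mathbb E[\varphi(C)]\le(1+\kappa)\,\mathbb E[(C^\circ)^2]+\frac{2b}p\,y(\tau-\tilde r)\le(1+\kappa)\,\mathbb E[(C^\circ)^2]+\frac{\kappa\sigma}q .
$$
By (3),
$$
\Delta(\chi_m)\le\frac\beta q+\frac\kappa{2q}+(1+\kappa)\frac{\mathbb E[(C^\circ)^2]}{2\sigma}.
$$
Both $\frac\beta q$ and $\frac1{2q}$ are at most $\frac{2-q}{2q}$, so (19) gives (9).

**Case 4.** We have $\sigma>m$; in Regime B, this follows from $\sigma>r>m$. The cycle length $C=\tilde R=\tilde W$ has mean $\sigma$ and is independent of the channel.

In Regime A, concavity shows that the delivery probability is $\mathbb E[\Phi(C)]\le\Phi(\sigma)\le p$. In Regime B, we have $a=m/\sigma\ge m/\bar R$. The last expression in (18) increases with $a$ and equals $1-p$ at $a=m/\bar R$, so the delivery probability is again at most $p$. Thus, $\chi_m$ is feasible. By (3) and (18),
$$
\Delta(\chi_m)=\frac\beta q+(1+\kappa)\frac\sigma2. \tag{22}
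$$
Since $\mathbb E[(C^\circ)^2]\ge\sigma^2$, (19) gives (9). ∎

### B. Proof of Corollary 1

**Proof:** Theorem 3 gives the upper bound in (10). If $f_s\le qf_r$, then (2) and (6) give
$$
\frac{\Delta_m^*}{\Delta^*}\ge\frac{1+1/m}{1+2f_s/q},
$$
which tends to $1+\frac1m$ as $f_s\to0$.

For (11), note that we are in Regime A with $\sigma=1/f_s\ge m$. As in Case 4, the thinned counter with $a=\alpha=mf_s$ is feasible and has the average age in (22). The lower bound is Theorem 1. ∎

## Appendix E: Proof of Theorem 4

**Proof:** We use the frame description of a $(W,R)$ policy from [1, Section III]. A frame lies between consecutive deliveries. It starts with age $V$, where
$$
\mathbb P(V=i)=\frac{q\beta^{i-1}}{1-\beta^R},\qquad 1\le i\le R .
$$
Transmissions begin at age $A=\max\{V,W\}$. Their number $G$ is geometric with parameter $q$ and is independent of $V$. The length of the frame and its total age are
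$$
L=A-V+G,\qquad Q=\tfrac12\big[(A+G)(A+G-1)-V(V-1)\big].
$$
The policy has average age $\mathbb E[Q]/\mathbb E[L]$ and transmission rate $1/(q\,\mathbb E[L])$.

Let $\ell=1/(qf_r)$, and fix $R\in\{R_a,R_a+1\}$. As in the proof of [1, Theorem 11], multiply the probability of each of the two waiting thresholds by the corresponding value of $\ell/\mathbb E[L]$. The new weights add up to one, because the mixture has transmission rate $f_r$. Draw $W$ from these weights, independently of $(V,G)$. Then $\mathbb E[L]=\ell$, and the average age of the mixture is
$$
\frac{\mathbb E[Q]}\ell=\frac{\ell-1}2+\mathbb E[V]+\frac{\beta/q^2+\operatorname{Var}(A)-\operatorname{Var}(V)}{2\ell}. \tag{23}
$$
Here we used $\mathbb E[A+G]=\ell+\mathbb E[V]$ and $\operatorname{Var}(G)=\beta/q^2$.

For an independent copy $(V',W',A')$, we have $(A-A')^2\le(V-V')^2+(W-W')^2$. Since $W$ takes two consecutive values, $\operatorname{Var}(A)\le\operatorname{Var}(V)+\frac14$. Hence, (23) is at most
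$$
\Delta_r+\mathbb E[V]-1+\frac1{8\ell}.
$$

Now average over $R$ with weights $\theta$ and $1-\theta$. Under the averaged law, $V\le R_a+1$. For $1\le k\le R_a$, (12) gives
$$
\mathbb P(V>k)=\frac{\beta^k-(1-p)}p\le\frac{\beta^{k-1}(p-q)}p .
$$
Summing over $k$ and using $1-\beta^{R_a}\le p$, we get $\mathbb E[V]-1\le(p-q)/q$. Since $\ell\ge1$, it follows that
$$
q\,\Delta(\pi_4)\le\Gamma:=q\Delta_r+p-\frac{7q}8 .
$$

Put $z=1/f_r\ge1$. The lower bounds in (1) become
$$
q\Delta_r=\frac12\Big(z+\frac1z\Big)+\frac q2\Big(1-\frac1z\Big),\qquad q\Delta_s=1-\frac q2+\frac{pz}2 .
$$

If $z\le\frac32$, then
$$
\Gamma-\frac43q\Delta_s=\left[\frac z2+\frac1{2z}-\frac43+p\Big(1-\frac{2z}3\Big)\right]+q\left[\frac12\Big(1-\frac1z\Big)-\frac5{24}\right].
$$
Since $p\le1$, the first bracket is at most $\frac1{2z}-\frac z6-\frac13\le0$. The second bracket is at most $\frac16-\frac5{24}<0$.

If $z>\frac32$, the weights $\frac43-\frac2z$ and $\frac2z$ are positive, and
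$$
\begin{aligned}
\Gamma-\Big(\frac43-\frac2z\Big)q\Delta_r-\frac2z\,q\Delta_s
={}&\frac{(6-z)(z+1/z)-12}{6z}\\
&+q\left[\frac12\Big(\frac2z-\frac13\Big)\Big(1-\frac1z\Big)+\frac1z-\frac78\right].
\end{aligned}
$$
The first term is nonpositive, because $(6-z)z\le9$ and $(6-z)/z\le3$. Since $\frac2z-\frac13\le1$, the bracket is at most $\frac12+\frac1{2z}-\frac78<0$.

In both cases, (1) gives $\Delta(\pi_4)\le\frac43\Delta^*$.

For tightness, fix $q<1$, take $f_r=1$, and let $f_s\downarrow q$. Transmission rate $1$ forces $W=1$, so $A=V$ and $\ell=1/q$. Also, $R_a\to\infty$, so $\mathbb E[V]\to1/q$. By (23),
$$
\Delta(\pi_4)=\frac\beta q+\mathbb E[V]\longrightarrow\frac{2-q}q .
$$
By (6), $\Delta^*\le\frac3{2q}$. The supremum of $\Delta(\pi_4)/\Delta^*$ is therefore at least $\frac{2(2-q)}3$, which tends to $\frac43$ as $q\to0$. ∎
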